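\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\bR{\mathbb{R}}
\def\bP{\mathbb{P}}
\def\one{{\bf 1}}

\begin{document}

\title{Limits of the LASSO phase transition under dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far dependence in the design can move the phase transition of LASSO. The setting is noiseless: $\beta_0\in\bR^p$ is to be recovered from $y=X\beta_0\in\bR^n$ by $l_1$ minimization, the $\lambda\to0$ limit of LASSO, with $n/p\to\delta$. The entries of ${\rm sign}(\beta_0)$ are i.i.d., with sparsity $\epsilon$ and positive-negative asymmetry $\Delta$, and $X$ is independent of $\beta_0$. Huang (2021) showed that for correlated Gaussian rows the phase boundary depends on $\Delta$ and can fall below the Donoho--Tanner curve. For signals of one sign ($\Delta=1$), we prove that the best boundary over all matrices is exactly $\delta=2\epsilon/(1+\epsilon)$. Gaussian designs with block correlation $\rho^{(i-j)^2}$ approach it uniformly in $\epsilon$. For such signals, the continuous limits of block-diagonal Gaussian phase boundaries are exactly the nondecreasing continuous curves between this one and $1$. For each fixed $\Delta<1$, every matrix needs $\delta\ge(3-o(1))\epsilon$ as $\epsilon\to0$. Thus any fixed proportion of minority signs raises the cost from two measurements per nonzero entry to at least three; we do not prove a matching upper bound. For fixed $\Delta<1$ and $\epsilon\to1$, we show that the best boundary is $1-\frac{2(1-\epsilon)^2}{\pi(1-\Delta^2)}+O((1-\epsilon)^3)$.
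\end{abstract}

\section{Introduction}
\subsection{The best LASSO phase transition}

Suppose that a sparse vector $\beta_0\in\bR^p$ is observed without noise through $y=X\beta_0$, where $X$ has $n<p$ rows. As the penalty tends to zero, LASSO becomes the program
\begin{equation}\label{bp}
\min\|\beta\|_1\quad\text{subject to}\quad X\beta=y.
\end{equation}
We say that $\beta_0$ is \emph{recovered} if it is the unique solution. This depends on $\beta_0$ only through its pattern $\sigma={\rm sign}(\beta_0)$. Throughout the paper, $\sigma$ is independent of $X$ and has i.i.d.\ entries with
\begin{equation}\label{model}
\bP(\sigma_j=\pm1)=\epsilon_\pm=\frac{\epsilon(1\pm\Delta)}2,\qquad 0<\epsilon<1,\quad0\le\Delta\le1.
\end{equation}
We let $p\to\infty$ with $\epsilon$ and $\Delta$ fixed and $n/p\to\delta$.

For i.i.d.\ Gaussian $X$, recovery sets in at the Donoho--Tanner curve \citep{dt09}, which does not involve $\Delta$. \citet{huang} computed the boundary for correlated Gaussian rows and found that it does involve $\Delta$. In his AR(1) examples with $\Delta=1$, the boundary falls as the correlation and the block length grow. With $\Delta=0$ it hardly moves.

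This raises two questions. How low can the boundary go? Does the effect of the signs remain when the design is chosen as well as possible for each $\Delta$? Define
\[
\delta_*(\epsilon,\Delta)=\inf\{\delta:\ \bP(\text{recovery})\to1\text{ for some sequence of designs with }n/p\to\delta\}.
\]
The designs may be deterministic or random, and are otherwise unrestricted. We prove that
\begin{align}
\delta_*(\epsilon,1)&=\frac{2\epsilon}{1+\epsilon}&&\text{for every }\epsilon,\label{r1}\\
\delta_*(\epsilon,\Delta)&\ge(3-o(1))\,\epsilon&&\text{for fixed }\Delta<1,\ \epsilon\to0,\label{r2}\\
1-\delta_*(\epsilon,\Delta)&\sim\frac{2(1-\epsilon)^2}{\pi(1-\Delta^2)}&&\text{for fixed }\Delta<1,\ \epsilon\to1.\label{r3}
\end{align}
The values in (\ref{r1}) and (\ref{r3}) are approached within Huang's class of block-diagonal Gaussian designs. For (\ref{r1}) it is enough to replace his correlation $\rho^{|i-j|}$ by $\rho^{(i-j)^2}$. Comparing (\ref{r1}) with (\ref{r2}), we see that the optimal number of measurements per nonzero entry in the sparse limit is discontinuous at $\Delta=1$. No choice of design removes the effect of the signs.

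\subsection{Dual certificates}

Our analysis uses the optimality conditions for (\ref{bp}). Write
\[
\partial_\sigma=\{v:\|v\|_\infty\le1,\ v_j=\sigma_j\text{ if }\sigma_j\ne0\},\qquad
G_\sigma(h)=\langle\sigma,h\rangle-\sum_{j:\sigma_j=0}|h_j|.
\]
A \emph{certificate} for $\sigma$ is a vector of $\partial_\sigma$ in the row space of $X$. Each of the following conditions is equivalent to recovery \citep[Theorems 4.26 and 4.30]{fr}.
\begin{enumerate}
\item[(P)] $G_\sigma(h)<0$ for all nonzero $h\in\ker X$.
\item[(D)] The columns of $X$ on the support of $\sigma$ are linearly independent, and some certificate has $|v_j|<1$ off the support.
\end{enumerate}

The main new argument is the one for (\ref{r2}). When both signs occur, averaging certificates over a small random part of the signal produces a certificate with a margin of roughly $\epsilon$. This holds however ill-conditioned $X$ is. We add the certificate to the projection of the signal on the row space. The sum is a point in $n$ dimensions which, at relative precision about $\sqrt\epsilon$, nearly determines the support and the amplitudes. In units of $\frac12\log(1/\epsilon)$, the point carries $n$ units of information. With $k=\epsilon p$, the support needs $2k$ units and the amplitudes need $k$ more.

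\subsection{Related work}

For a given covariance, the Gaussian threshold is a statistical dimension \citep{almt}. For covariances with bounded condition number, \citet{cmw} and \citet{bellec} show that the same threshold governs the boundedness of the noisy LASSO risk. \citet{chen} recently proved that, for symmetric signs, the Donoho--Tanner curve holds for every matrix whose row-space projection satisfies an $l_4$ flatness condition. These papers locate the transition for given designs and do not optimize over the design.

For arbitrary matrices and typical signals, the usual lower bound is $\delta\ge\epsilon$, and decoders other than (\ref{bp}) attain it \citep{wv}. Larger bounds are known under stronger requirements. Recovering \emph{every} $k$-sparse vector by (\ref{bp}) needs $n\ge3k-1$ when $p\ge n+2$ \citep{ms}, and needs $n$ of order at least $k\log(p/k)$ \citep{ln}. Stable recovery of approximately sparse vectors also needs order $k\log(p/k)$ \citep{dipw}. These results allow exact recovery of almost all sparse vectors from fewer measurements, so they do not imply (\ref{r2}).

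The closest earlier bounds come from face counting. The cases $\Delta=1$ and $\Delta=0$ of Theorem \ref{thm1} below can be deduced from the upper bound theorem of \citet{mcmullen} and from its centrally symmetric version, due to Adin and Stanley; see \citet{novik}. Both give $(2-o(1))\epsilon$ in the sparse limit, and we know of no larger earlier bound in our setting. An argument valid for all centrally symmetric simplicial spheres cannot exceed the constant $2$, because of the highly neighborly spheres of \citet{nz}.

Several of our tools are borrowed. The construction for (\ref{r1}) combines the evenness condition of \citet{gale}, familiar in nonnegative recovery \citep{dt05}, with the polynomial flat limit of Gaussian kernels \citep{df,bu}. The proof of (\ref{r2}) is a volume argument, like those of \citet{ln} and \citet{dipw}, but applied to the parametrization of a monotone map due to \citet{minty}. Random thinning of the support is also used by \citet{chen}, to obtain a margin for flat matrices. The lower bound on $\delta_*$ in (\ref{r3}) uses the weights of \citet{lewis}.

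\section{A universal bound and the optimal curve for one sign}

Call a number $\bar\delta$ a \emph{barrier} at $(\epsilon,\Delta)$ if the following holds for each $\delta<\bar\delta$. There is $c>0$ such that, for all large $p$, every matrix with $n\le\delta p$ rows has recovery probability at most $e^{-cp}$. Conditioning on $X$ extends this to random designs, so every barrier is a lower bound for $\delta_*$.

\begin{theorem}\label{thm1}
Under (\ref{model}), the number
\[
\epsilon+\frac{\epsilon(1-\epsilon)}{1+\Delta\epsilon}
\]
is a barrier. It equals $2\epsilon/(1+\epsilon)$ for $\Delta=1$ and $2\epsilon-\epsilon^2$ for $\Delta=0$.
\end{theorem}

For upper bounds we use Gaussian designs. Given a positive definite $s\times s$ block $\Sigma$, put $\|u\|^2_{\Sigma^{-1}}=u^T\Sigma^{-1}u$ and
\begin{equation}\label{M}
M_\Sigma(\alpha)=\frac1sE\min_{v\in\partial_\sigma}\|g-\alpha v\|_{\Sigma^{-1}}^2,\qquad
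\delta_c(\Sigma;\epsilon,\Delta)=\inf_{\alpha\ge0}M_\Sigma(\alpha).
\end{equation}
Here $g\sim N(0,\Sigma)$ is independent of $\sigma\in\{0,\pm1\}^s$, which follows (\ref{model}). The next statement is Theorem 2 of \citet{huang} for identical blocks, written in dual form.

\begin{proposition}\label{prop1}
Let $X$ have i.i.d.\ rows $N(0,{\rm diag}(\Sigma,\dots,\Sigma))$. The recovery probability tends to $1$ if $\delta>\delta_c(\Sigma;\epsilon,\Delta)$ and to $0$ if $\delta<\delta_c(\Sigma;\epsilon,\Delta)$.
\end{proposition}

In particular $\delta_*\le\delta_c$. One family of blocks approaches the barrier for all sparsity levels at once.

\begin{theorem}\label{thm2}
For each $s$ there is $\rho_s<1$ such that, for $\rho_s<\rho<1$, the $s\times s$ block $\Sigma_{ij}=\rho^{(i-j)^2}$ satisfies
\[
\frac{2\epsilon}{1+\epsilon}\le\delta_c(\Sigma;\epsilon,1)\le\frac{2\epsilon}{1+\epsilon}+\frac3s\qquad\text{for all }\epsilon\in(0,1).
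\]
Hence $\delta_*(\epsilon,1)=2\epsilon/(1+\epsilon)$.
\end{theorem}

The barrier is the only nontrivial restriction on the shape of the boundary.

\begin{theorem}\label{thm3}
A continuous function $F$ on $(0,1)$ is a pointwise limit of curves $\delta_c(\Sigma;\cdot,1)$ if and only if it is nondecreasing and $2\epsilon/(1+\epsilon)\le F(\epsilon)\le1$. The blocks $\Sigma$, whose sizes may grow along the sequence, can be taken with unit diagonal.
\end{theorem}

\section{Phase transition for signals of both signs}

When $\Delta<1$, Theorem \ref{thm1} can be improved at both ends of the phase diagram.

\begin{theorem}\label{thm4}
For each $\Delta<1$ there are $C,\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$,
\[
\epsilon\left(3-C\,\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\right)
\]
is a barrier.
\end{theorem}

The case $\Delta=0$ has a geometric reading. Fix $\eta>0$ and a sufficiently small $\epsilon$, and let $k=\lfloor\epsilon p\rfloor$ with $p$ large. Then a centrally symmetric polytope with $2p$ vertices and dimension at most $(3-\eta)k$ has at most $e^{-cp}\,2^k\binom pk$ simplex faces with $k$ vertices. Indeed, such faces are patterns satisfying (D), and the support has size exactly $k$ with probability of order $p^{-1/2}$.

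\begin{theorem}\label{thm5}
For fixed $\Delta<1$ and $\epsilon\to1$,
\[
\delta_*(\epsilon,\Delta)=1-\frac{2(1-\epsilon)^2}{\pi(1-\Delta^2)}+O((1-\epsilon)^3).
\]
The lower bound is a barrier. The upper bound is attained, as $s\to\infty$, by the blocks $(1-\rho)I+\rho\one\one^T$ with any fixed $\rho\in(0,1)$.
\end{theorem}

The Donoho--Tanner curve has the expansion $1-\frac2\pi(1-\epsilon)^2+O((1-\epsilon)^3)$. So independent entries are optimal to second order at $\epsilon=1$ precisely when $\Delta=0$.

\section{Numerical illustration}

Table \ref{tab} inverts the formulas to show the largest sparsity $\epsilon$ allowed at a given $\delta$. The first row is the Donoho--Tanner value, as tabulated by \citet{chen}. With half as many measurements as unknowns, correlation can raise the recoverable sparsity of a nonnegative signal from $0.193$ to any value below $1/3$. No matrix goes further.

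\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline
$\delta$&0.10&0.25&0.50&0.75&0.90\\\hline
Independent entries, any $\Delta$&0.019&0.067&0.193&0.400&0.610\\
All matrices, $\Delta=0$ (upper bound)&0.051&0.134&0.293&0.500&0.684\\
All matrices, $\Delta=1$ (exact supremum)&0.053&0.143&0.333&0.600&0.818\\\hline
\end{tabular}
\caption{Recoverable sparsity. The last two rows come from Theorems \ref{thm1} and \ref{thm2}.}\label{tab}
\end{table}

\section{Proof of the main results}

We derive Theorems \ref{thm2}--\ref{thm4} from Theorem \ref{thm1} and four lemmas. The remaining proofs are in the Appendix.

\subsection{Proof of Theorems \ref{thm2} and \ref{thm3}}

Here $\Delta=1$. Scan $\sigma\in\{0,1\}^s$ from position $1$. If the current position $j$ has $\sigma_j=0$, move to $j+1$. Otherwise put both $j$ and $j+1$ into a set $R$ and move to $j+2$. Stop on passing $s$. The set $R\subset\{1,\dots,s+1\}$ is a disjoint union of adjacent pairs and contains the support. Let $m=|R|$.

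Each step has mean length $1+\epsilon$ and adds on average $2\epsilon$ elements to $R$. The steps have total length at most $s+1$. Wald's identity and the law of large numbers give
\begin{equation}\label{wald}
Em\le\frac{2\epsilon(s+1)}{1+\epsilon},\qquad\frac ms\to\frac{2\epsilon}{1+\epsilon}\ \text{ in probability as }s\to\infty.
\end{equation}
Write $\rho=e^{-\tau^2/2}$, and let $M_\tau$ denote (\ref{M}) for the block $\rho^{(i-j)^2}$.

\begin{lemma}\label{flat}
Fix integers $0\le r<s$. As $\tau\to0$, uniformly in $\epsilon$,
\[
M_\tau(\tau^{r+3/4})\le\frac{E\max(m,r)+1}s+o(1),\qquad
\inf_{0\le\alpha\le\tau^{r+1/4}}M_\tau(\alpha)\ge\frac{r+1}s-o(1).
\]
\end{lemma}

Taking $r=0$ and using (\ref{wald}), we get $\delta_c\le2\epsilon/(1+\epsilon)+2/s+o(1)$. Together with Theorem \ref{thm1}, this proves Theorem \ref{thm2}.

To obtain a higher curve, we add rare blocks which force $\alpha$ to be small once $\epsilon$ passes a chosen level.

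\begin{lemma}\label{gadget}
For $t\in(0,1)$ there are positive definite matrices $\Gamma_{N,\eta}$ with unit diagonal, and numbers $a_N>0$, such that for every $\epsilon$,
\[
\lim_{N\to\infty}\lim_{\eta\to0}\ a_N\,\eta\,M_{\Gamma_{N,\eta}}(\alpha)=\alpha^2\epsilon(\epsilon-t)_+^2.
\]
Both limits are uniform for bounded $\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm3}]
The set $\partial_\sigma$ shrinks as the support grows, so $\delta_c$ is nondecreasing in $\epsilon$. Also $\delta_c\le M_\Sigma(0)=1$. With Theorem \ref{thm1}, this proves necessity.

For sufficiency, fix $s$ and put $r_i=\lceil sF(i/s)\rceil-1$ for $1\le i<s$. These integers are nondecreasing and lie in $[0,s-1]$. Form a direct sum of copies of the block $\rho^{(i-j)^2}$ and copies of the blocks of Lemma \ref{gadget} with $t=1/s,\dots,(s-1)/s$. Give the blocks with $t=i/s$ a proportion of the coordinates asymptotic to $a_N\eta\,\tau^{-2r_i-1}$ as $\eta\to0$.

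The function $M$ of a direct sum is the average of those of the summands, weighted by size. As $\eta\to0$ and then $N\to\infty$, it therefore converges locally uniformly to
\[
\widetilde M_\tau(\alpha)=M_\tau(\alpha)+\alpha^2\epsilon\sum_{i=1}^{s-1}\tau^{-2r_i-1}(\epsilon-i/s)_+^2.
\]
All these functions are convex and the limit tends to infinity with $\alpha$, so the infima converge too.

Let $i/s<\epsilon\le(i+1)/s$ with $i\ge1$, and put $r=r_i$. As $\tau\to0$, the second term of $\widetilde M_\tau$ has exact order $\alpha^2\tau^{-2r-1}$. It vanishes at $\alpha=\tau^{r+3/4}$ and diverges uniformly on $\alpha\ge\tau^{r+1/4}$. By Lemma \ref{flat}, every limit point of $\inf_\alpha\widetilde M_\tau$ lies between $(r+1)/s$ and $(E\max(m,r)+1)/s$. As $s\to\infty$, both numbers tend to $F(\epsilon)$, by (\ref{wald}) and the assumption $F(\epsilon)\ge2\epsilon/(1+\epsilon)$.

Choosing $s,\tau,N,\eta$ in this order, we can approximate $F$ on any finite set. Hence some sequence of curves converges to $F$ at all rational points. The curves are monotone and $F$ is continuous, so the sequence converges everywhere.
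\end{proof}

\subsection{Proof of Theorem \ref{thm4}}

Let $d_H$ denote Hamming distance. We use a standard form of concentration.

\begin{lemma}\label{conc}
Let $f$ be a function of $p$ independent coordinates satisfying $|f(u)-f(u')|\le K\sqrt{p\,d_H(u,u')}$. Then $\bP(|f-Ef|\ge tp)\le2\exp\{-2(t/K)^4p\}$ for $t>0$.
\end{lemma}

The lemma applies to $\|\Pi u\|^2$ whenever $\Pi$ is an orthogonal projection and $u$ has independent, uniformly bounded entries. The next lemma provides the margin.

\begin{lemma}\label{margin}
Let $\Delta<1$ and $0<\theta<1$, and put $q=\theta\epsilon_-$. Fix a matrix for which $\sigma$ has a certificate with probability $\gamma>0$. Obtain $\omega$ from $\sigma$ by setting each entry to zero independently with probability $\theta$. Then there is a set ${\cal L}$ of patterns with $\bP(\omega\in{\cal L})\ge\gamma/2$ and the following property. Each $\omega\in{\cal L}$ has a certificate $v^\omega$ such that $|v^\omega_j|\le1-q$ for all but at most $2q^{-2}\log(2/\gamma)$ of the indices with $\omega_j=0$.
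\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm4}]
Put $L=\log(1/\epsilon)$, $\theta=1/L$ and $k=\epsilon p$, and assume $L\ge6$. Note that $\epsilon^{-\theta}=e$. Constants $C$ depend only on $\Delta$, while constants $c>0$ may also depend on $\epsilon$.

Take any sequence of deterministic matrices with $p\to\infty$ and $n\le3k$ along which a certificate exists with probability $\gamma=e^{-o(p)}$. It suffices to show that $\liminf n/k\ge3-C\log L/L$.

Let $P$ be the orthogonal projection onto the row space $V$. Take $\omega$, ${\cal L}$ and $v^\omega$ from Lemma \ref{margin}, and let $S$ be the support of $\omega$. Let $a_1,\dots,a_p$ be uniform on $[1,2]$, independent of each other and of $\omega$. Set $b_j=\omega_ja_j/\epsilon$. When $\omega\in{\cal L}$, define
\[
T=v^\omega+Pb\in V.
\]
We show that $T$ is bounded but is unlikely to lie in any given small ball.

\emph{Step 1: $T$ nearly determines $\omega$.} Consider two outcomes with $\omega,\omega'\in{\cal L}$. Since $v^\omega-v^{\omega'}\in V$,
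\begin{align*}
\tfrac14\|T-T'\|^2&\ge\langle v^\omega-v^{\omega'},P(b-b')\rangle=\langle v^\omega-v^{\omega'},b-b'\rangle\\
&=\sum_j|b_j|(1-\omega_jv_j^{\omega'})+\sum_j|b'_j|(1-\omega'_jv_j^{\omega}).
\end{align*}
All terms are nonnegative. By Lemma \ref{margin}, each index with $\omega_j\ne\omega'_j$ contributes at least $q/\epsilon=\theta(1-\Delta)/2$, with $o(p)$ exceptions, uniformly in $\omega,\omega'$. Define $r>0$ by $r^2=\theta^2(1-\Delta)k/4$. For large $p$ we obtain
\begin{equation}\label{sep}
\|T-T'\|\le2r\quad\Longrightarrow\quad d_H(\omega,\omega')\le\theta k/2+o(p)\le\theta k.
\end{equation}

\emph{Step 2: most directions on the support are visible.} Let $W\subset\bR^S$ be spanned by the eigenvectors of the principal submatrix $P_{SS}$ with eigenvalue less than $\mu=\theta(1-\Delta^2)\epsilon/2$. Write $\Pi_W$ for the projection onto $W$. Suppose that $\omega$ has a certificate $v$. For $w\in W$, extended by zero outside $S$,
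\[
\langle w,\omega\rangle=\langle w,v\rangle=\langle Pw,v\rangle\le\sqrt{\mu p}\,\|w\|.
\]
Thus $\|\Pi_W\omega_S\|^2\le\theta(1-\Delta^2)k/2$.

On the other hand, $W$ depends only on $S$. Given $S$, the entries of $\omega_S$ are independent with variance $1-\Delta^2$, so
\[
E\left(\|\Pi_W\omega_S\|^2\mid S\right)\ge(1-\Delta^2)\dim W.
\]
Lemma \ref{conc}, applied conditionally on $S$, gives $\bP(\omega\in{\cal L},\ \dim W>\theta k)\le2e^{-cp}$.

\emph{Step 3: some small ball is likely.} The entries of $b$ are i.i.d., with $Eb_1^2\le4/\epsilon$ and $|Eb_1|\le2$. Hence $E\|Pb\|^2\le4n/\epsilon+4p\le16p$. By Lemma \ref{conc}, $\|Pb\|\le5\sqrt p$ outside an event of exponentially small probability. Also $\|v^\omega\|\le\sqrt p$, and $|S|$ is binomial with mean $(1-\theta)k$. Therefore the event
\[
{\cal G}=\{\omega\in{\cal L},\ \dim W\le\theta k,\ (1-2\theta)k\le|S|\le k,\ \|T\|\le6\sqrt p\}
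\]
has probability at least $\gamma/2-O(e^{-cp})=e^{-o(p)}$.

The ball of radius $6\sqrt p$ in $V$ is covered by at most $(1+12\sqrt p/r)^n\le(CL/\sqrt\epsilon)^n$ balls of radius $r$. One of them, $B$, satisfies
\begin{equation}\label{lower}
\bP({\cal G},\,T\in B)\ge e^{-o(p)}(CL/\sqrt\epsilon)^{-n}.
\end{equation}

\emph{Step 4: every small ball is unlikely.} By (\ref{sep}), the patterns $\omega$ that occur on ${\cal G}\cap\{T\in B\}$ lie in one Hamming ball of radius $\theta k$. Their number is at most $(2ep/(\theta k))^{\theta k}\le e^{Ck}$. Each has probability at most $\epsilon^{(1-2\theta)k}=e^{2k}\epsilon^k$.

Fix one such pattern. Then $\epsilon b_S$ is uniform on a unit cube in $\bR^S$. If two values $b,b'$ both put $T$ in $B$, then $\|P(b-b')\|\le2r$, and so
\[
\|\Pi_{W^\perp}(\epsilon b_S-\epsilon b'_S)\|\le2r\epsilon/\sqrt\mu\le\sqrt{\epsilon k}.
\]
Here $W^\perp$ is the orthogonal complement in $\bR^S$, and its dimension $d$ lies in $[(1-3\theta)k,k]$. The uniform density on the cube is at most $3^k$ times the standard Gaussian density with the same center. A $d$-dimensional ball of radius $t$ has standard Gaussian measure at most $(et^2/d)^{d/2}$. Thus
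\[
\bP(T\in B\mid\omega)\le3^k(e\epsilon k/d)^{d/2}\le e^{Ck}\epsilon^{k/2}.
\]
Summing over the patterns gives $\bP({\cal G},\,T\in B)\le e^{Ck}\epsilon^{3k/2}$. Comparison with (\ref{lower}) yields
\[
n\left(\frac L2+\log(CL)\right)\ge k\left(\frac{3L}2-C\right)-o(p),
\]
which is the required bound.
\end{proof}

\section{Discussion}

For signals of one sign, Theorems \ref{thm1}--\ref{thm3} determine how far the phase boundary can be lowered and which continuous shapes it can approach. For signals of both signs, we have determined the optimum only to second order as $\epsilon\to1$. We do not claim that the constant $3$ in Theorem \ref{thm4} is sharp, and we have not found $\delta_*(\epsilon,\Delta)$ at intermediate sparsity.

Each block in Theorem \ref{thm2} is a fixed positive definite matrix, so the resulting covariance has a condition number bounded in $p$. That number diverges as $\rho\to1$, and we make no claim of good performance in noise. It would be interesting to find the best curve subject to a given bound on noise sensitivity.

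\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop1}}
\begin{proof}
We indicate how this form follows from \citet{almt}. Let $\Sigma_p$ be the full covariance. By (P), recovery means that the uniformly distributed subspace $\ker(X\Sigma_p^{-1/2})$ meets the cone $\Sigma_p^{1/2}\{h:G_\sigma(h)\ge0\}$ only at zero. By their Theorem I, the probability of this passes from near $0$ to near $1$ in a window of width $O(\sqrt p)$. The window is centered where $n$ equals the mean squared distance from a standard Gaussian vector to the polar cone.

Since $G_\sigma(h)=\min_{v\in\partial_\sigma}\langle v,h\rangle$, the polar cone is generated by $-\Sigma_p^{-1/2}\partial_\sigma$. The squared distance is therefore the infimum over $\alpha\ge0$ of a sum of $p/s$ i.i.d.\ convex functions with mean $sM_\Sigma(\alpha)$. Because $M_\Sigma(\alpha)\to\infty$, the law of large numbers shows that this infimum, divided by $p$, tends to $\delta_c$. It is dominated by the value at $\alpha=0$, a $\chi^2_p/p$ variable, so its conditional mean given $\sigma$ also tends to $\delta_c$ in probability.
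\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}
Enlarging the row space can only help, so assume that $X$ has rank $n\le p$. Put $\zeta=\epsilon_+/(1-\epsilon)$. We generate $\sigma$ in two stages. First put each index in a set $J$ independently with probability
\[
\frac{\epsilon_-(1+2\zeta)}\zeta=\frac{\epsilon_-}{\epsilon_+}(1-\epsilon)+2\epsilon_-\le1.
\]
Then choose $\sigma_j$ from $(0,1,-1)$ with probabilities proportional to $(1,\zeta,\zeta)$ if $j\in J$, and to $(1,\zeta,0)$ otherwise. This gives $\bP(\sigma_j=-1)=\epsilon_-$ and $\bP(\sigma_j=1)=\zeta\,\bP(\sigma_j=0)$, which is (\ref{model}). Given $J$, a permitted pattern with $k$ nonzero entries has probability $\zeta^k/Z_J(\zeta)$, where
\[
Z_J(t)=(1+t)^{p-|J|}(1+2t)^{|J|}.
\]

Let $x_1,\dots,x_p$ be the columns of $X$. Consider the points $x_j$ for $j\le p$, the points $-x_j$ for $j\in J$, and one extra point $-\eta\sum_jx_j$ with $\eta>0$ small. The origin is interior to their convex hull. If $\sigma\ne0$ is permitted and recovered, (D) gives a linear functional equal to $1$ on the linearly independent points $\sigma_jx_j$, $\sigma_j\ne0$, and smaller than $1$ on all the other points. The existence of such a functional survives small perturbations.

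Perturb the points into general position. Their hull is a simplicial $n$-polytope in which distinct recovered patterns give distinct faces. No proper face contains the perturbations of both $x_j$ and $-x_j$, since their midpoint remains interior. Let $Z(t)$ be the sum of $t^{|A|}$ over the vertex sets $A$ of proper faces, including the empty face. Then
\begin{equation}\label{Z}
\bP(\text{recovery}\mid J)\le\frac{Z(\zeta)}{Z_J(\zeta)},\qquad Z(t)\le(1+t)Z_J(t).
\end{equation}

The $h$-vector of a simplicial polytope is defined by $Z(t)=\sum_{i=0}^nh_it^i(1+t)^{n-i}$. It satisfies $h_i\ge0$ and the Dehn--Sommerville relations $h_i=h_{n-i}$ \citep[Chapter 8]{ziegler}. Therefore
\[
\frac{Z(t)}{\{t(1+t)\}^{n/2}}=\sum_ih_i\cosh\left\{\left(\frac n2-i\right)\log\left(1+\frac1t\right)\right\}
\]
is nonincreasing in $t>0$. Compare $t=\zeta$ with $t=u\zeta$ for $0<u\le1$, and use (\ref{Z}). Averaging over $J$, we have $E\{Z_J(u\zeta)/Z_J(\zeta)\}=Eu^{\|\sigma\|_0}=(1-\epsilon+\epsilon u)^p$. Hence
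\[
\bP(\text{recovery})\le(1+\zeta)\,(1-\epsilon+\epsilon u)^p\left\{\frac{1+\zeta}{u(1+u\zeta)}\right\}^{n/2}.
\]
For $n\le\delta p$, replace $n$ by $\delta p$ and write the bound as $(1+\zeta)e^{p\psi(u)}$. Then $\psi(1)=0$ and
\[
\psi'(1)=\epsilon-\frac\delta2\cdot\frac{1+2\zeta}{1+\zeta}.
\]
This derivative is positive when $\delta<\epsilon+\epsilon/(1+2\zeta)=\epsilon+\epsilon(1-\epsilon)/(1+\Delta\epsilon)$. In that case $\psi(u)<0$ for some $u<1$.
\end{proof}

\subsection{Proof of Lemma \ref{flat}}
\begin{proof}
If $\Sigma=\sum_l\phi_l\phi_l^T$ is invertible, then
\begin{equation}\label{rk}
\Big\|\sum_la_l\phi_l\Big\|_{\Sigma^{-1}}^2\le\sum_la_l^2,
\end{equation}
because $(\phi_l^T\Sigma^{-1}\phi_{l'})_{l,l'}$ is an orthogonal projection. For our block we take $\phi_l=\tau^lDe_l$, $l\ge0$, where $D={\rm diag}(e^{-\tau^2j^2/2})$ and $e_l=(j^l/\sqrt{l!})_{j=1}^s$. The vectors $e_0,\dots,e_{s-1}$ form a basis of $\bR^s$. Implied constants below depend only on $s$.

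First, $\|\one\|_{\Sigma^{-1}}=O(1)$. Indeed, Taylor expansion writes $D^{-1}\one$ as $\sum_{l<s}a_l\tau^le_l$ with bounded $a_l$, plus a remainder of size $O(\tau^s)$. Expanding the remainder in the same basis leaves the coefficients $a_l$ bounded, and (\ref{rk}) applies.

Next fix a pattern. For any $b\in\bR^s$ there is a polynomial $f$ of degree at most $m$, with coefficients $O(\|b\|)$, such that $f(j)=b_j$ on the support and $f(j)\ge b_j$ for all $1\le j\le s$. To construct it, interpolate $b$ on $R\cap\{1,\dots,s\}$ and add a sufficiently large constant multiple of $\|b\|\prod_{i\in R}(x-i)$. The product is at least $1$ at integers outside $R$, because $R$ consists of adjacent pairs. We identify $f$ with $(f(1),\dots,f(s))$.

Put $\ell=\max(m,r)$ and $\alpha=\tau^{r+3/4}$. With i.i.d.\ standard Gaussians $z_l$, write
\[
g=\sum_{l\le\ell}z_l\phi_l+Db,\qquad b=\sum_{l>\ell}z_l\tau^le_l.
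\]
Since $E\|b\|^2=O(\tau^{2\ell+2})$, the event $\|b\|\le\tau^{\ell+7/8}$ has probability tending to $1$. On this event let $v=\one-D(f-b)/\alpha$. Then $v=1$ on the support and $1-O(\tau^{1/8})\le v_j\le1$ everywhere. So $v\in\partial_\sigma$ for small $\tau$. Moreover,
\[
g-\alpha v=\sum_{l\le\ell}z_l\phi_l-\alpha\one+Df,\qquad\|Df\|_{\Sigma^{-1}}=O(\tau^{-m}\|b\|)=o(1).
\]
By (\ref{rk}), $\|g-\alpha v\|_{\Sigma^{-1}}\le(\sum_{l\le\ell}z_l^2)^{1/2}+o(1)$. Off the event take $v=\one$. This contributes $o(1)$ to the expectation, since $\|g\|^2_{\Sigma^{-1}}\sim\chi_s^2$. The expected minimum for this pattern is thus at most $\ell+1+o(1)$. Averaging over the finitely many patterns proves the first inequality, uniformly in $\epsilon$.

For the second, note that $\Sigma\succeq\tau^{2r}\sum_{l\le r}De_le_l^TD$ for $\tau\le1$. Hence the $r+1$ largest eigenvalues of $\Sigma$ are at least $c\tau^{2r}$. Project $\Sigma^{-1/2}(g-\alpha v)$ onto the corresponding eigenvectors. The term from $g$ is a standard Gaussian vector of dimension $r+1$. The term from $\alpha v$ has norm $O(\tau^{1/4})$, uniformly over $\alpha\le\tau^{r+1/4}$ and $\|v\|_\infty\le1$.
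\end{proof}

\subsection{Proof of Lemma \ref{gadget}}
\begin{proof}
Put $H=1-t$ and let $2N>H^{-2}$. Choose standard Gaussians $W_1,\dots,W_{2N}$ with a common correlation in $(0,1)$ such that their average $\bar W$ has variance $H^2$. Let $\Gamma_N$ be the covariance of
\[
(-\bar W/H,\ W_1,\dots,W_N,\ -W_{N+1},\dots,-W_{2N}).
\]
It has unit diagonal and rank $2N$. Its kernel is spanned by the vector $u$ whose first entry is $H$, whose next $N$ entries are $1/(2N)$, and whose last $N$ entries are $-1/(2N)$.

Set $\Gamma_{N,\eta}=(1-\eta)\Gamma_N+\eta I$ and $a_N=(2N+1)\|u\|^2$. As $\eta\to0$, we have $\sqrt\eta\,\Gamma_{N,\eta}^{-1/2}\to uu^T/\|u\|^2$. So, uniformly for bounded $\alpha$,
\[
a_N\eta M_{\Gamma_{N,\eta}}(\alpha)\to\alpha^2E\min_{v\in\partial_\sigma}\langle u,v\rangle^2
=\alpha^2E\Big(|\langle\sigma,u\rangle|-\sum_{\sigma_j=0}|u_j|\Big)_+^2.
\]
As $N\to\infty$, the bounded expression in parentheses tends in probability to $H-(1-\epsilon)=\epsilon-t$ if $\sigma_1=1$, and to a negative number if $\sigma_1=0$. The first case has probability $\epsilon$.
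\end{proof}

\subsection{Proof of Lemma \ref{conc}}
\begin{proof}
Suppose that $A=\{f\ge Ef+tp\}$ is nonempty. For every $u$ we have $f(u)\ge Ef+tp-K\sqrt{p\,d_H(u,A)}$. Taking expectations and using Jensen's inequality gives $E\,d_H(u,A)\ge(t/K)^2p$. The function $d_H(\cdot,A)$ vanishes on $A$ and changes by at most $1$ when one coordinate changes. McDiarmid's bounded differences inequality gives $\bP(A)\le\exp\{-2(t/K)^4p\}$. The same argument applies to $-f$.
\end{proof}

\subsection{Proof of Lemma \ref{margin}}
\begin{proof}
Let ${\cal C}$ be the event that $\sigma$ has a certificate, and fix one certificate $v(\sigma)$ for each such pattern. Put ${\cal L}=\{\omega:\bP({\cal C}\mid\omega)\ge\gamma/2\}$. Since $\gamma\le\bP(\omega\in{\cal L})+\gamma/2$, this set has probability at least $\gamma/2$. For $\omega\in{\cal L}$ define
\[
v^\omega=E\{v(\sigma)\mid\omega,{\cal C}\}.
\]
The pattern $\sigma$ agrees with $\omega$ on the support of $\omega$, so $v^\omega$ is a certificate for $\omega$.

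Given $\omega$ alone, the entries $\sigma_j$ with $\omega_j=0$ are independent. They equal $\pm1$ with probabilities $\theta\epsilon_\pm/\{1-(1-\theta)\epsilon\}\ge q$. Conditioning further on ${\cal C}$ gives a law with relative entropy at most $\log(2/\gamma)$ with respect to this product law. The relative entropies of its marginals therefore sum to at most $\log(2/\gamma)$.

Call $j$ exceptional if one of the two signs has probability less than $q/2$ under the conditioned law. By Pinsker's inequality, each exceptional index contributes at least $q^2/2$ to the sum. So there are at most $2q^{-2}\log(2/\gamma)$ of them. At any other index, $v_j(\sigma)$ lies in $[-1,1]$ and takes each endpoint with probability at least $q/2$. Hence $|v_j^\omega|\le1-q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm5}}
\begin{proof}
\emph{Lower bound.} Let $m=\dim\ker X\ge p-n$. By the theorem of \citet{lewis} for subspaces of $l_1^p$, there are weights $c_j\ge0$ and unit vectors $u_j\in\bR^m$ such that
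\[
\sum_jc_ju_ju_j^T=I_m,\qquad\ker X=\{(c_j\langle u_j,w\rangle)_{j\le p}:w\in\bR^m\}.
\]
In particular $c_j\le1$ and $\sum_jc_j=m$. Put $A=\sum_jc_j^{3/2}$, so that $A\ge m\sqrt{m/p}$ by convexity.

Let $\nu^2=\epsilon-\Delta^2\epsilon^2$ and $\xi_j=(\sigma_j-\Delta\epsilon)/\nu$. These variables have mean $0$ and variance $1$, and $E|\xi_j|^3\le2/\nu$. Define $h\in\ker X$ by
\[
h_j=c_jY_j,\qquad Y_j=\sum_ia_{ji}\xi_i,\qquad a_{ji}=\sqrt{c_i}\,\langle u_j,u_i\rangle.
\]
Then $\sum_ia_{ji}^2=1$ and $E\langle\sigma,h\rangle=\nu A$.

Consider a sum of independent centered variables with total variance $1$. Its Wasserstein distance from $N(0,1)$ is at most the sum of their third absolute moments \citep{goldstein}. Thus $E|Y_j|\le\sqrt{2/\pi}+(2/\nu)\sum_i|a_{ji}|^3$. Moreover,
\[
\sum_jc_j\sum_i|a_{ji}|^3\le\sum_ic_i^{3/2}\sum_jc_j\langle u_j,u_i\rangle^2=A.
\]
Setting $\sigma_j$ to zero changes $Y_j$ by at most $\sqrt{c_j}/\nu$, so $E(|Y_j|\mid\sigma_j=0)\le E|Y_j|+\sqrt{c_j}/\nu$. Put $\nu'=\nu-3(1-\epsilon)/\nu$, which is positive for $\epsilon$ near $1$. Together these estimates give
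\[
EG_\sigma(h)\ge\nu'A-\sqrt{2/\pi}\,(1-\epsilon)m\ge m\left\{\nu'\sqrt{m/p}-\sqrt{2/\pi}\,(1-\epsilon)\right\}.
\]
If $n\le\delta p$ with $\delta<\bar\delta=1-2(1-\epsilon)^2/(\pi\nu'^2)$, the right side is at least $cp$.

The map $\xi\mapsto h$ is ${\rm diag}(\sqrt{c_j})$ times the orthogonal projection $(\sqrt{c_ic_j}\langle u_i,u_j\rangle)_{ij}$, so it is a contraction. Consequently, with $d=d_H(\sigma,\sigma')$,
\[
|G_\sigma(h)-G_{\sigma'}(h')|\le\sqrt p\,\|h-h'\|+2\sqrt d\,\|h'\|\le(6/\nu)\sqrt{pd}.
\]
By Lemma \ref{conc}, $G_\sigma(h)>0$ outside an event of exponentially small probability, and then (P) fails. So $\bar\delta$ is a barrier. Since $\nu'^2=1-\Delta^2+O(1-\epsilon)$, it has the stated expansion.

\emph{Upper bound.} Multiplying $\Sigma$ by a positive constant does not change $\delta_c$, so take $\Sigma=I+b\one\one^T$ with $b=\rho/(1-\rho)$. Write $g=z+z_0\sqrt b\,\one$ with independent standard Gaussians $z_0,z_1,\dots,z_s$. Then
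\[
g-\alpha v=(z+\Delta\alpha\one-\alpha v)+(z_0-\Delta\alpha/\sqrt b)\sqrt b\,\one.
\]
Apply (\ref{rk}) and minimize over each $v_j$ separately. The last term contributes $O(1/s)$ to $M_\Sigma$. Since $\epsilon_+(1-\Delta)^2+\epsilon_-(1+\Delta)^2=\epsilon(1-\Delta^2)$, we obtain
\begin{align*}
\limsup_{s\to\infty}M_\Sigma(\alpha)&\le\epsilon\{1+(1-\Delta^2)\alpha^2\}+(1-\epsilon)E(|z_1+\Delta\alpha|-\alpha)_+^2\\
&=1+(1-\Delta^2)\alpha^2-2\sqrt{2/\pi}\,(1-\epsilon)\alpha+O((1-\epsilon)\alpha^2).
\end{align*}
Choosing $\alpha=\sqrt{2/\pi}\,(1-\epsilon)/(1-\Delta^2)$ completes the proof.
\end{proof}

\end{document}
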